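# Unequal Demands Remove the Capacity Limit of Fountain-Coded Peer-to-Peer Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Westphal's peer-to-peer mechanism, the server hands one fresh fountain-coded chunk to a new peer in each slot. Peers download greedily from random contacts and leave once they hold $k$ chunks. The mechanism sustains up to $k$ arrivals per slot. We show that this limit depends on all peers wanting the same number of chunks.

We keep the slotted model, the ideal code, the bounded arrivals and the mechanism, and give each peer an independent demand of $K$ chunks. If $K$ is bounded and takes its largest value with probability $p$, the stability threshold is exactly $1+(\mathbb EK-1)/p$. An arbitrarily thin stream of peers wanting one extra chunk therefore stabilizes any load. If instead $K$ is $k$ plus a geometric excess of mean $1/(k-1)$, the system is stable at every arrival rate, provided the arrivals in a slot stay within a factor two of their mean. The mean time in the system is then $O(k\log k)$ slots, uniformly in the arrival rate.

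## I. Introduction

A peer-to-peer system is expected to gain capacity as it gains users. This can fail when users leave as soon as they are served. Almost all peers may come to hold the same chunks and wait for the same last one, so that the server alone sets the departure rate. This is the *missing chunk syndrome* [2], [3].

The usual remedies ask peers to stay after they have finished [4], or to forgo some useful transfers [6]–[9]. Westphal [1] changes only the server, which uses a fountain code and sends its chunks to new peers. For a file of $k$ chunks, the sustainable arrival rate $\lambda$ rises from $1$ to $k$ peers per slot. A heavier load then requires cutting the file into more chunks.

We ask how far this can be improved while peers remain greedy and contacts remain uniform. Better scheduling at the server does not help (Remark IV.1). A small inequality among the peers' demands, however, improves the capacity without bound. Such an inequality arises with layered content, where $k$ coded chunks yield the base file and further chunks yield enhancements that only some users want. Every peer still takes every useful download and leaves the moment it has what it came for.

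We prove two results in the slotted model of [1].

- For every bounded demand distribution, we find the stability threshold. If a fraction $p>0$ of the peers want $k+1$ chunks and the others want $k$, it is $2+(k-1)/p$. It tends to infinity as $p\downarrow0$, although the threshold at $p=0$ is $k$.
- We give a single unbounded demand distribution, with mean as close to $k$ as desired, for which the system is stable at every load. The mean delay has a bound that does not depend on the load. This result assumes between $\lambda/2$ and $2\lambda$ arrivals in each slot.

Section II reviews earlier work. Section III gives the model and the two theorems, which are proved in Sections IV and V. Section VI discusses consequences and a code that creates the required demands. Section VII gives numerical values, and Section VIII concludes.

## II. Related Work

Hajek and Zhu [2] analyze the uncoded system with random contacts. It is unstable once the arrival rate exceeds the server's rate, because a *one-club* of peers missing the same chunk grows forever. Neither the choice among useful chunks nor network coding removes this obstacle. Our instability proof follows their plan of starting from a large club and controlling the peers outside it.

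Zhu and Hajek [4] allow peers to arrive with chunks and to linger as seeds. They credit a peer that arrives with the rare chunk with one upload for each download it still needs. We use the same accounting. They also show that every load is stable if peers linger long enough to upload one chunk on average. Our high-demand peers play a role similar to their seeds, but remain only while they are still downloading. Their stay lengthens when a club forms, which is why very few of them suffice.

Westphal [1] gives the threshold $k$ for equal demands. De Souza e Silva *et al.* [5] obtain the same factor in a model of a saturated uncoded swarm whose server sends the rarest chunk to the most deprived peer. They increase it further by throttling uploads. Our first theorem contains the threshold of [1], with an independent proof of both directions.

The protocols of [6]–[9] obtain stability by suppressing transfers according to observed chunk holdings. Mode suppression [8] and its probabilistic variant [9] also have delay bounds independent of the load, in a continuous-time uncoded model. The bound in [9] is a polynomial of degree six in the number of chunks. We know of no earlier load-independent bound with a fixed-rate server, empty arrivals and uniform contacts in which peers neither suppress transfers nor stay once their demand is met.

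Universal swarms [10], [11] also mix peers with different interests. When no useful transfer is refused, this enlarges the stability region but does not make all arrival rates stable. The layered code in Section VI is the priority encoding of Albanese *et al.* [12].

## III. Model

The server has an unlimited supply of distinct chunks, labeled $1,2,\ldots$. Peer $i$ holds a set $S_i$ of chunks and has a *demand* $K_i$, which any $K_i$ distinct chunks satisfy. Demands are independent copies of an integer random variable $K\ge2$. The system starts empty, and slot $t$ has three steps.

1. Each peer independently contacts a uniformly random other peer. If the contact held chunks that the peer lacks at the start of the slot, the peer downloads one of them, chosen uniformly.
2. Each peer with $|S_i|=K_i$ leaves.
3. $A_t$ empty peers arrive. The server gives chunk $t$ to the first of them, which is called a *primary seed*.

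The $A_t$ are i.i.d. with mean $\lambda$ and are independent of the demands. As in [1], we assume $2\le A_t\le A$ for a constant $A$. As in the proof given there, exactly one primary seed is created per slot. The model of [1] is the case $K\equiv k$.

"Time $t$" means the end of slot $t$, and $N_t$ is the number of peers then present. The list of pairs $(S_i,K_i)$, up to renaming of peers and chunks, is a countable Markov chain $X_t$. We call the system *stable* if this chain almost surely enters a positive recurrent class. We use the following standard form of the Foster–Lyapunov criterion (see [13]).

**Theorem III.1.** *Let $V\ge0$ satisfy $\mathbb E_xV(X_1)<\infty$ for all states $x$. Suppose there is an integer $T$ such that every $x$ outside a finite set has $\mathbb E_xV(X_t)\le V(x)-1$ for some $1\le t\le T$. Then the return time to that set has finite mean from every state, and the chain almost surely enters a positive recurrent class.*

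Our main results are the following. Logarithms are natural.

**Theorem III.2 (bounded demands).** *Let $K$ have largest possible value $m$, let $p=\mathbb P(K=m)>0$, and set*
$$\lambda^*=1+\frac{\mathbb EK-1}{p}.$$
*If $\lambda<\lambda^*$, the system is stable. If $\lambda>\lambda^*$, then $\liminf N_t/t>0$ with positive probability.*

**Theorem III.3 (geometric demands).** *There is an absolute constant $C$ with the following property. Let $k\ge2$ and $0<\eta\le1/2$, and let $\mathbb P(K\ge k+i)=\eta^i$ for all $i\ge0$. Suppose that $\lambda/2\le A_t\le2\lambda$. Then, whatever the value of $\lambda$, the system is stable and*
$$\limsup_{T\to\infty}\frac1{\lambda T}\sum_{t=1}^T\mathbb EN_t\le C\Big(k+\frac1\eta\Big)\log\frac k\eta .$$

By Little's law, this bounds the long-run mean time in the system. The choice $\eta=1/k$ gives $\mathbb EK=k+1/(k-1)$ and a mean time of $O(k\log k)$. No peer can finish in fewer than $k-1$ slots.

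Three informal observations may help before the proofs.

**Only the most demanding peers can be trapped.** Suppose almost all peers hold the same set $F$. If $|F|<m-1$, primary seeds of demand $m$ cannot finish by downloading $F$. They accumulate and keep distributing their fresh chunks. If $|F|=m-1$, peers of lower demand finish without any fresh chunk. The club then gains $(\lambda-1)p$ members per slot, while each primary seed releases $\mathbb EK-1$ members on average.

**Raising every demand is not enough.** If all peers want $k+1$ chunks, the threshold is only $k+1$. The gain requires that peers with identical holdings may differ in whether they are satisfied. Our theorems therefore do not apply to the reception overhead of an imperfect code, which is determined by the chunks held.

**A bounded delay needs a reserve.** A chunk that starts from one copy takes about $\log\lambda$ slots to reach $\lambda$ peers. To avoid this term, we show that a reserve of order $\lambda$ peers able to help a club is almost always in place before the club forms.

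## IV. Proof of Theorem III.2

For a finite set $F$ of chunks, let $n_F$ be the number of peers with $S_i=F$, and let $R_F$ be the number with $S_i\not\subseteq F$. A peer holding $F$ downloads with probability $R_F/(N-1)$. The word "download" always refers to step 1.

**Lemma IV.1.** *For any demand distribution and any state with $N\ge2$, the expected number of downloads in the next slot is at least*
$$\frac12\sum_i\frac{N-n_{S_i}}{N-1}.$$

**Proof:** There are $\frac12\sum_i(N-n_{S_i})$ unordered pairs of peers with different sets. In each pair, at least one peer can download from the other, and it contacts the other with probability $1/(N-1)$. ∎

**Lemma IV.2.** *If $\lambda<\lambda^*$, the system is stable.*

**Proof:** As in [1], consider the outstanding work $M=\sum_i(K_i-|S_i|)$. From any initial state,
$$\mathbb E[M_T-M_0]=T(\lambda\mathbb EK-1)-\mathbb E[\text{downloads in }T\text{ slots}].\tag{1}$$
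Let $F$ maximize $n_F$ in the initial state. If $N-n_F\ge2\lambda m$, Lemma IV.1 gives at least $\lambda m$ expected downloads in one slot. The one-step drift is then at most $-1$.

Now suppose $N-n_F<2\lambda m$. Call a peer a *member* while its set equals $F$, and an *outsider* otherwise. Fix $T$. Below, $o(1)$ refers to $N_0\to\infty$, uniformly over these initial states.

Let $Y_t$ count the outsiders. A member loses its status only by contacting an outsider, and each outsider is contacted by at most one member per slot on average. Hence $\mathbb EY_{t+1}\le2\mathbb EY_t+A$, and the expected number of members lost in $T$ slots is bounded independently of $N_0$. It follows that $n_F(t)\to\infty$ and $n_F(t)/N_t\to1$ in probability for each $t\le T$.

At most $AT$ new peers arrive in these slots. With probability $1-o(1)$, all their contacts up to slot $T$ are with members. Each of them then downloads one chunk of $F$ per slot until it holds all of $F$ or leaves.

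Let $I_t\le T$ count the new primary seeds present at time $t$. Each holds a chunk outside $F$. The expected number of downloads by members in slot $t+1$ is therefore at least
$$\mathbb E\Big[I_t\,\frac{n_F(t)}{N_t-1}\Big]=\mathbb EI_t-o(1).$$

*Case $|F|\le m-2$.* A primary seed of demand $m$ cannot finish using its own chunk and $F$. Thus $\mathbb EI_t\ge pt-o(1)$, and the expected number of downloads is at least $pT(T-1)/2-o(1)$.

*Case $|F|=m-1$.* Consider the peers that arrive in the first $T-m$ slots. A primary seed of demand $K$ makes $K-1$ downloads and is counted in $K-1$ of the variables $I_0,\ldots,I_{T-1}$. Any other such peer makes $\min(K,m-1)$ downloads as an outsider, with mean $\mathbb EK-p$. Adding the downloads of outsiders and members gives at least
$$(T-m)\big[2(\mathbb EK-1)+(\lambda-1)(\mathbb EK-p)\big]-o(1).$$
The bracket equals $\lambda\mathbb EK-1+p(\lambda^*-\lambda)$.

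In both cases, taking $T$ large and then $N_0$ large makes (1) at most $-1$. Only finitely many states have a population below a given bound, so Theorem III.1 applies. ∎

**Lemma IV.3.** *Let $\lambda>\lambda^*$ and $|F|=m-1$. Start from a state with at most $mA$ peers whose set differs from $F$. If $n_F$ is large enough, then $\liminf N_t/t>0$ with probability at least $1/2$.*

**Proof:** Keep the terms member and outsider, and the count $Y_t$. A member has demand $m$ and leaves at its next download. Every outsider lacks some chunk of $F$. Give a peer the score
$$\begin{cases}1&\text{if }S\subseteq F,\ K=m,\\ 0&\text{if }S\subseteq F,\ K<m,\\ -(K-|S|)&\text{if }S\not\subseteq F.\end{cases}$$
Let $L_t\le N_t$ be the total score. Its expected change in one slot has four parts.

- Departing members contribute $-n_FR_F/(N-1)$.
- A peer with $S\not\subseteq F$ gains one at each download. These peers contribute at least $R_Fn_F/(N-1)$.
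- Any other outsider keeps its score unless it contacts a peer with $S\not\subseteq F$, and then it loses at most $m$. These peers contribute at least $-e_t$, where $e_t=2mY_t^2/N_t$.
- Arrivals contribute $\mu=(\lambda-1)p-(\mathbb EK-1)>0$.

The drift is thus at least $\mu-e_t$. By independence of the contacts and arrivals, the conditional variance of the change is $O(1+Y_t)$. Implied constants in this proof do not depend on the initial state.

Suppose $L_0\ge2n$ with $n$ large, and put $g_t=n+\mu t/2$. Let $\tau$ be the first time at which $L_t<g_t$ or $Y_t>N_t/2$.

Before $\tau$, each outsider downloads with probability at least $1/2$ per slot. A peer that arrived $a$ slots before $t$ is therefore an outsider at time $t$, with $\tau\ge t$, with probability at most $\mathbb P(\mathrm{Bin}(a,1/2)<m)$. The square roots of these probabilities are summable in $a$. Minkowski's inequality gives
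$$\sup_t\mathbb E[Y_t^2;\ \tau\ge t]=O(1).\tag{2}$$

Let $W_t$ be the martingale part of $L_t-L_0$, so that $L_t\ge2g_t-\sum_{s<t}e_s+W_t$. If $\tau<\infty$, at least one of the following holds:
$$Y_\tau>g_\tau/2,\qquad \sum_{s<\tau}e_s/g_s>1/2,\qquad |W_\tau|>g_\tau/2 .$$
By (2) and Markov's inequality, the first two events have probability $O(\sum_tg_t^{-2})$. For the second we use $N_s\ge g_s$ when $s<\tau$.

For the third, the Hájek–Rényi–Chow inequality [14] states that a martingale starting at zero, with increments $d_t$, ever exceeds $g_t/2$ in absolute value with probability at most $4\sum_t\mathbb Ed_t^2/g_t^2$. Applied to $W_{t\wedge\tau}$, this is again $O(\sum_tg_t^{-2})$.

Hence $\mathbb P(\tau<\infty)=O(1/n)$. On $\{\tau=\infty\}$ we have $N_t\ge g_t$ for all $t$. ∎

To finish the proof of the theorem, we show that such an initial state can be reached from the empty system. The following behavior has positive probability over any finite period.

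All arrivals have demand $m$. One empty peer $P$ from slot 1 contacts the newest primary seed in each of the slots $2,\ldots,m$, and so acquires $F=\{1,\ldots,m-1\}$. Afterwards $P$ contacts only empty peers, which exist because $A_t\ge2$. Every other peer always contacts $P$.

At any time $t\ge2m$, there are then at least $t-m$ members and at most $mA$ outsiders. Lemma IV.3 applies for large $t$. ∎

**Remark IV.1.** Suppose the server may instead give any one chunk per slot to any peer, with full knowledge of the state. Its gift lowers $L$ by at most $m$, while the empty arrivals add $\lambda p$ on average. The proof of Lemma IV.3 then applies with $\mu=\lambda p-m$ whenever this is positive. In particular, for $K\equiv k$ and $\lambda>k$, a large one-club persists with positive probability under every such server policy.

## V. Proof of Theorem III.3

Call $|S_i|$ the *level* of peer $i$, and set
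$$\pi_j=\mathbb P(K>j),\qquad \eta_j=\frac{\pi_{j+1}}{\pi_j},\qquad \beta_j=\frac{\pi_{j+1}}{j+1}.$$
Thus $\eta_j=1$ for $j\le k-2$, and $\eta_j=\eta$ otherwise.

Let $\mathcal G_t$ record the arrivals, contacts, downloads and departures up to time $t$, but not the demands of the peers still present. Given $\mathcal G_t$, the peers act independently, and a peer that downloads at level $j$ stays with probability $\eta_j$. In this section $C$ denotes absolute constants.

**Definition V.1.** A peer is *crowded* if at least half of the other peers hold exactly the same set as it does.

The newest primary seed holds a chunk that no one else has. Hence a crowded peer with set $F$ always has $R_F\ge1$.

Lemma IV.1 controls the time that peers spend uncrowded. The next lemma controls the time they spend crowded, given a reserve of $b$ useful peers.

**Lemma V.1.** *Let $b\ge1$ be an integer. Let $\sigma$ be a stopping time at which a given peer holds a set $F$ of size $j$. Consider the times in $[\sigma,T]$ at which it still holds exactly $F$, and let $N^*$ be the largest population at those times. Let $g$ count those times at which the peer is crowded and $R_F\ge b$. Then*
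$$g\le1+\frac{20}{\eta_j}\Big(\log\big(1+N^*/b\big)+\xi\Big),$$
*where $\xi\ge0$ and $\mathbb E[\xi\mid\mathcal G_\sigma]\le1$.*

**Proof:** Let $Z_t$ count the peers whose sets strictly contain $F$, and let $D_t=b+Z_t$. Condition on $\mathcal G_t$, with the given peer still holding $F$, and write $D=D_t$. The peer keeps this set for one more slot with probability $q=1-u$, where $u=R_F/(N-1)$. We may assume $q>0$.

Each of the $Z_t$ peers keeps its set with probability at least $q$. Each of the other $n_F-1$ holders of $F$ joins them with probability $u\eta_j$. These events are independent of each other and of the given peer's contact. So $D_{t+1}$ stochastically dominates the independent sum
$$1+\mathrm{Bin}(D-1,q)+\mathrm{Bin}(n_F-1,u\eta_j).$$
Put $c=(n_F-1)u\eta_j$. The identity $1/(1+x)=\int_0^1(1-y)^x\,dy$ gives
$$qD\,\mathbb E\frac1{D_{t+1}}\le\int_0^1qD(1-qy)^{D-1}e^{-cy}\,dy.$$
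The function $qD(1-qy)^{D-1}$ is a probability density on $[0,1/q]$. It gives mass $(1-q/(2D))^D\ge1/2$ to $\{y\ge1/(2D)\}$. Therefore
$$qD\,\mathbb E\frac1{D_{t+1}}\le1-\frac{1-e^{-c/(2D)}}2\le1.$$
At a time counted by $g$, we have $R_F\ge\max(b,Z_t)\ge D/2$ and $c\ge\eta_jR_F/2$. Then $c/(2D)\ge\eta_j/8$, and the bound improves to $e^{-\eta_j/20}$.

Let $g(t)$ be the number of counted times in $[\sigma,t)$. We have shown that
$$V_t=\mathbf 1\{\text{the peer holds exactly }F\text{ at }t\}\;e^{\eta_jg(t)/20}\,\frac b{D_t},\qquad t\ge\sigma,$$
is a nonnegative supermartingale with $V_\sigma\le1$. By the maximal inequality, $\xi=\log^+\sup_tV_t$ satisfies $\mathbb P(\xi>y\mid\mathcal G_\sigma)\le e^{-y}$. If $g\ge1$, then at the last counted time $g(t)=g-1$ and $D_t\le b+N^*$. The claim follows. ∎

We next show that the reserve is present, whatever the state was $\lceil\lambda\rceil$ slots earlier.

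**Lemma V.2.** *Let $\lambda\ge4$ and $s=\lceil\lambda\rceil$. Fix a set $F$ of $j\le\lambda/2$ chunk labels, whether already issued or not, and write $\beta=\beta_j$. For every $t\ge1$,*
$$\mathbb P\big(R_F(t+s)<\beta^2\lambda/64\ \big|\ \mathcal G_t\big)\le(s+1)\,e^{-\beta^3\lambda/256}.$$

**Proof:** Give a peer with $S\not\subseteq F$ the weight $\pi_{|S\cup F|}/\pi_{|S|}$. This is the probability that it would still be present after collecting the rest of $F$. Give all other peers weight zero. Let $\Psi$ be the total weight and write $R=R_F$. Then $\Psi\le R$. The newly arrived empty peers ensure that $N-R\ge\lambda/2-1\ge\lambda/4$, so
$$\frac{R(N-R)}N\ge\frac12\min(\Psi,\lambda/4).\tag{3}$$

Consider a peer with $S\not\subseteq F$. Downloading a chunk of $F$ preserves its expected weight, since
$$\frac{\pi_{|S|+1}}{\pi_{|S|}}\cdot\frac{\pi_{|S\cup F|}}{\pi_{|S|+1}}=\frac{\pi_{|S\cup F|}}{\pi_{|S|}}.$$
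It downloads a chunk outside $F$ with probability at most $(R-1)/(N-1)\le R/N$.

A peer with $S\subseteq F$ downloads a chunk outside $F$ with probability at least $R/(N(j+1))$. Its expected weight after doing so is $\pi_{j+1}/\pi_{|S|}\ge\pi_{j+1}$.

Let $\Psi^\circ$ be the total weight after steps 1 and 2. Conditionally on the present,
$$h:=\mathbb E\Psi^\circ\ge\Psi\Big(1-\frac RN\Big)+\beta\,\frac{R(N-R)}N.\tag{4}$$
Put $\theta=\beta/4$. The variable $\Psi^\circ$ is a sum of independent terms in $[0,1]$, and $e^{-\theta w}\le1-\theta(1-\theta/2)w$ on that interval. Hence
$$\mathbb Ee^{-\theta\Psi^\circ}\le e^{-\theta(1-\theta/2)h}.$$

There are two cases.

- If $\Psi\le\beta\lambda/8$, then $\Psi\le\beta(N-R)/2$. Now (3) and (4) give $h\ge(1+\theta)\Psi$, so $\mathbb Ee^{-\theta\Psi^\circ}\le e^{-\theta\Psi}$.
- If $\Psi>\beta\lambda/8$, they give $h\ge\beta^2\lambda/16$, so $\mathbb Ee^{-\theta\Psi^\circ}\le e^{-\beta^3\lambda/128}$.

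Step 3 adds weight $\pi_{j+1}\ge\beta$ unless the server's chunk lies in $F$. Thus, for every time $v\ge1$,
$$\mathbb E[e^{-\theta\Psi_{v+1}}\mid\mathcal G_v]\le\rho_{v+1}e^{-\theta\Psi_v}+e^{-\beta^3\lambda/128},$$
where $\rho_v=1$ for $v\in F$ and $\rho_v=e^{-\beta^2/4}$ otherwise. Among $s$ consecutive slots, at least $s-j\ge\lambda/2$ are of the second kind. Iterating,
$$\mathbb E[e^{-\theta\Psi_{t+s}}\mid\mathcal G_t]\le e^{-\beta^2\lambda/8}+se^{-\beta^3\lambda/128}\le(s+1)e^{-\beta^3\lambda/128}.$$
The event in the lemma implies $\theta\Psi_{t+s}<\beta^3\lambda/256$, so Markov's inequality completes the proof. ∎

To apply this to all relevant sets $F$ at once, we need a crude bound on the number of chunks in circulation. Let $B_t$ be the sum of the demands of the peers present at time $t$.

**Lemma V.3.** *$\sum_{t=1}^T\mathbb E[B_t/N_t]\le\lambda T\,\mathbb E[K^2]$.*

**Proof:** Condition on all demands. Every peer other than the newest primary seed can download from that seed, so it downloads with probability at least $1/N_t$. A peer makes at most $K_i$ downloads. A primary seed makes at most $K_i-1$ and is the newest at only one time. In either case, the sum of $1/N_t$ over the peer's stay has expectation at most $K_i$. Multiply by $K_i$ and sum over the arrivals up to time $T$. ∎

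Fix a large absolute constant $\lambda_0\ge64$. Call level $j$ *protected* if $\lambda\ge\lambda_0k$ and $\beta_j\ge\lambda^{-1/5}$. Set $b_j=\lceil\beta_j^2\lambda/64\rceil$ for protected levels, and $b_j=1$ for the others. In all cases,
$$0\le\log(\lambda/b_j)\le5\log(1/\beta_j)+\log(\lambda_0k).\tag{5}$$
Call a time *deficient* if some peer at a protected level $j$ holds a set $F$ with $R_F<b_j$. Put
$$H=\sum_{t=1}^T\mathbb EN_t<\infty.$$

**Lemma V.4.** *With $s=\lceil\lambda\rceil$,*
$$\lambda^2\,\mathbb E[\text{number of deficient times up to }T]\le\lambda^2s+C\lambda T+H/4.$$

**Proof:** We may assume $\lambda\ge\lambda_0k$, since otherwise no time is deficient. Every protected level has $j+1\le\lambda^{1/5}$ and $\beta_j^3\lambda\ge\lambda^{2/5}$.

Suppose at most $\lambda^8$ distinct chunks are present at time $t$. Every set held at time $t+s$ consists of these chunks and the next $s$ labels. By Lemma V.2 and a union bound, time $t+s$ is deficient with conditional probability at most
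$$(2\lambda^8)^{\lambda^{1/5}}(s+1)e^{-\lambda^{2/5}/256}\le\lambda^{-2},$$
provided $\lambda_0$ is large enough.

If more than $\lambda^8$ distinct chunks are present, then $B_t>\lambda^8$. In that case $N_t>\lambda^4$ or $B_t/N_t>\lambda^4$. By Markov's inequality and Lemma V.3, the expected number of deficient times is at most
$$s+\lambda^{-2}T+\lambda^{-4}\big(H+\lambda T\,\mathbb E[K^2]\big).$$
Since $\mathbb E[K^2]\le Ck^2\le C\lambda^2$, the claim follows. ∎

We now prove the theorem. Write $\Gamma=(k+1/\eta)\log(k/\eta)$. The quantity $H$ is the expected number of pairs $(i,t)$ with $t\le T$ and peer $i$ present at time $t$. Let $F$ and $j$ be its set and level at that time. Each pair is of at least one of four kinds:

- **(a)** the peer is not crowded;
- **(b)** it is crowded and $R_F\ge b_j$;
- **(c)** it is crowded and $N_t>\lambda^2$;
- **(d)** it is crowded, $R_F<b_j$ and $N_t\le\lambda^2$.

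*Kind (a).* By Lemma IV.1, the expected number of downloads in the next slot is at least a quarter of the number of uncrowded peers. The peers arriving by time $T$ make at most $\lambda T\,\mathbb EK$ downloads on average. These pairs contribute at most $4\lambda T\,\mathbb EK$.

*Kind (d).* Here $1\le R_F<b_j$, so $j$ is protected and $t$ is deficient. Each such time contributes at most $\lambda^2$ pairs, and Lemma V.4 applies.

*Kinds (b) and (c).* Let $N_i^*$ be the largest population during the stay of peer $i$, up to time $T$. For each level $j$ that it visits, apply Lemma V.1 twice.

For (b), start when the peer reaches the level, take $b=b_j$, and use
$$\log(1+N_i^*/b_j)\le\log(1+N_i^*/\lambda)+\log(\lambda/b_j).$$
For (c), start at the first time at this level with $N_t>\lambda^2$, if there is one, and take $b=1$. Then $N_i^*>\lambda^2$, so
$$\log(1+N_i^*)\le2\log(1+N_i^*/\lambda).$$

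A peer visits level $j$ only if $K_i>j$, which has probability $\pi_j$. With $\Xi_i=\sum_{j<K_i}1/\eta_j$, the two kinds together contribute at most
$$C\lambda T\sum_j\frac{\pi_j}{\eta_j}\Big(1+\log\frac\lambda{b_j}\Big)+60\,\mathbb E\sum_i\Xi_i\log\Big(1+\frac{N_i^*}\lambda\Big),\tag{6}$$
where $i$ ranges over the arrivals up to time $T$.

For $j\le k-2$, we have $\pi_j/\eta_j=1$ and $\beta_j\ge1/k$. For $j=k-1+\ell$ with $\ell\ge0$, we have $\pi_j/\eta_j=\eta^{\ell-1}$ and $\log(1/\beta_j)\le(\ell+1)\log(k/\eta)$. By (5), the first term of (6) is at most $C\lambda T\Gamma$.

For the second term, the inequality $1+x\le(1+a/\varepsilon)(1+\varepsilon x/a)$ gives
$$a\log(1+x)\le a\log(1+a/\varepsilon)+\varepsilon x.$$
Use it with $a=\Xi_i$, $x=N_i^*/\lambda$ and $\varepsilon=10^{-3}$. We have $\Xi_i\le(k+1/\eta)(K_i-k+1)$ and $\mathbb P(K-k\ge\ell)\le2^{-\ell}$. Hence $\mathbb E[\Xi_i\log(1+10^3\Xi_i)]\le C\Gamma$.

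If peer $i$ arrives in slot $t_i$ and is present at $T_i$ times up to $T$, then $N_i^*\le N_{t_i}+2\lambda T_i$. At most $2\lambda$ peers arrive in each slot, and $\sum_iT_i=\sum_{t\le T}N_t$. Therefore
$$\sum_iN_i^*/\lambda\le4\sum_{t\le T}N_t .$$
So the second term of (6) is at most $C\lambda T\Gamma+H/4$.

Adding the four kinds gives
$$H\le C\lambda T\Gamma+\lambda^2\lceil\lambda\rceil+H/2.$$
Rearranging, dividing by $\lambda T$ and letting $T\to\infty$ proves the stated bound.

It remains to prove stability. The time averages of $\mathbb EN_t$ and $\mathbb E[B_t/N_t]$ are both bounded, so
$$\lim_{n\to\infty}\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb P(B_t\le n)=1.$$
Each set $\{B\le n\}$ contains finitely many states, and a state that is not positive recurrent has limiting frequency zero. The chain therefore enters a positive recurrent class almost surely. ∎

## VI. Practical Considerations

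### A. Observations

Theorem III.2 shows that the number of peers with a larger demand need not grow with the load.

**Corollary VI.1.** *Let demands take the two values $k\ge2$ and $k+1$. If peers of demand $k+1$ arrive at a rate in $(0,k-1]$ per slot, the system is stable, however large the total rate $\lambda$ is.*

**Proof:** Here $\lambda p\le k-1$ and $\lambda^*=2+(k-1)/p$. ∎

Truncating the geometric distribution gives a capacity that is exponential in the largest number of extra chunks.

**Corollary VI.2.** *If the demand in Theorem III.3 is replaced by $\min(K,k+d)$, the stability threshold exceeds $(k-1)\eta^{-d}$.*

**Proof:** The largest demand has probability $\eta^d$, and the mean demand is at least $k$. ∎

These corollaries concern stability only. Our delay bound is for the untruncated distribution. It is a long-run bound and says nothing about the start-up period.

### B. Code Design

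Priority encoding [12] makes unequal demands consistent with self-interest. Split the content into a base file of size $z_0$ and enhancement layers of sizes $z_1,\ldots,z_d$. Encode layer $\ell$ with its own ideal fountain code of dimension $k+\ell$. Form chunk $t$ by concatenating the $t$-th coded symbol of every layer.

A user who wants layers $0,\ldots,\ell$ needs exactly $k+\ell$ chunks, and any distinct chunks will do. A chunk has size $\sum_\ell z_\ell/(k+\ell)$. If the enhancements have total size $\varepsilon z_0$, chunks are at most $1+\varepsilon$ times as long as in [1]. The server does not need to know who wants which layer.

Theorem III.3 corresponds to the idealization of unlimited layers. A client could also produce the same demands without layers, by seeking one more chunk with probability $\eta$ each time it would otherwise leave. That version asks for some cooperation, namely $\eta/(1-\eta)$ extra downloads per peer on average.

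## VII. Numerical Evaluation

The table evaluates the threshold of Theorem III.2 when a fraction of the peers want one extra chunk. It uses $k=5$, the value simulated in [1], and $k=540$, from the video example there. The entries are exact values in peers per slot, not simulation results.

| Fraction wanting $k+1$ | $k=5$ | $k=540$ |
|---|---|---|
| 0 | 5 | 540 |
| 0.001 | 4,002 | 539,002 |
| 0.01 | 402 | 53,902 |
| 0.1 | 42 | 5,392 |
| 1 | 6 | 541 |

## VIII. Conclusion

With equal demands, the threshold $k$ of Westphal's mechanism is tight. With bounded unequal demands, the threshold is $1+(\mathbb EK-1)/p$, which can be arbitrarily large at almost no increase in mean demand. With geometric demands and arrivals within a factor two of their mean, the same greedy mechanism is stable at every load, and its long-run mean delay is bounded independently of the load.

We have not treated the boundary case $\lambda=\lambda^*$. It also remains open whether the logarithm in Theorem III.3 can be removed.

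## References

[1] C. Westphal, "A stable fountain code mechanism for peer-to-peer content distribution," arXiv:1401.5099, 2014.

[2] B. Hajek and J. Zhu, "The missing piece syndrome in peer-to-peer communication," *Stochastic Systems*, 2011. arXiv:1002.3493.

[3] F. Mathieu and J. Reynier, "Missing piece issue and upload strategies in flashcrowds and P2P-assisted filesharing," in *Proc. AICT/ICIW*, 2006.

[4] J. Zhu and B. Hajek, "Stability of a peer-to-peer communication system," *IEEE Trans. Inf. Theory*, 2012. arXiv:1110.2753.

[5] E. de Souza e Silva, R. M. M. Leão, D. S. Menasché and D. Towsley, "On the scalability of P2P swarming systems," *Computer Networks*, vol. 151, pp. 93–113, 2019.

[6] B. Oğuz, V. Anantharam and I. Norros, "Stable, scalable, decentralized P2P file sharing with non-altruistic peers," arXiv:1107.3166.

[7] O. Bilgen and A. B. Wagner, "A new stable peer-to-peer protocol with non-persistent peers," arXiv:1708.09087.

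[8] V. Reddyvari *et al.*, "Mode-suppression: A simple, stable and scalable chunk-sharing algorithm for P2P networks," arXiv:1904.04191.

[9] N. Khan, M. Moharrami and V. Subramanian, "Rarest-first with probabilistic-mode-suppression," arXiv:2211.00213.

[10] X. Zhou, S. Ioannidis and L. Massoulié, "On the stability and optimality of universal swarms," in *Proc. ACM SIGMETRICS*, 2011.

[11] J. Zhu, S. Ioannidis, N. Hegde and L. Massoulié, "Stable and scalable universal swarms," in *Proc. ACM PODC*, 2013.

[12] A. Albanese, J. Blömer, J. Edmonds, M. Luby and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[13] S. P. Meyn and R. L. Tweedie, "State-dependent criteria for convergence of Markov chains," *Ann. Appl. Probab.*, vol. 4, no. 1, 1994.

[14] Y. S. Chow, "A martingale inequality and the law of large numbers," *Proc. Amer. Math. Soc.*, vol. 11, 1960.
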